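\documentclass[reqno]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\Pr{\textup{Pr}}
\def\Dir{\textup{Dir}}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}

\title{Dirichlet draws are sparse by a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note derives Telgarsky's sparsity bound for Dirichlet draws directly from
the Dirichlet density, using one change of variables and a union bound.
\end{abstract}

\section{Bounds}

Write $X = (X_1,\ldots,X_n)\sim\Dir(\alpha)$ when $X$ has density proportional
to $\prod_{i=1}^n x_i^{\alpha-1}$ on the probability simplex, and count its
large coordinates with
\[
    N(\epsilon) := |\{i : X_i \geq \epsilon\}|.
\]

\begin{theorem}
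    \label{fact:main}
    If $n\geq 2$, $c_0\geq 1$, and $X\sim\Dir(1/n)$, then
    \[
        \Pr\big[N(n^{-c_0}) \leq 6c_0\ln(n)\big] \geq 1 - \frac{1}{n^{c_0}}.
    \]
\end{theorem}

This is the main theorem of \citet[Theorem 1.1]{telgarsky}, with the hypothesis
$6c_0\ln(n)+1<3n$ removed.  The original proof passes to independent Gamma
variables, cuts them at a tuned quantile, and controls two bad events, one with
a scaling inequality for the Gamma cdf and the other with a Chernoff bound.
Here these steps are replaced by a single observation: once the other
coordinates are divided by the largest and raised to the power $\alpha$, they
have a \emph{decreasing} density on the unit cube.

The same observation handles other parameters and thresholds.

\begin{theorem}
    \label{fact:general}
    If $n\geq 2$, $c_1,c_2,c_3>0$, $c_2\ln(n)\geq 1$, and $X\sim\Dir(c_1/n)$,
    then
    \[
        \Pr\big[N(n^{-c_3}) \leq c_2\ln(n)\big]
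        \geq 1 - e^{-1/3}\, n^{c_1c_3 - c_2/3}.
    \]
\end{theorem}

The corresponding bound of \citet[Theorem 1.2]{telgarsky} subtracts a further
term $e^{-4/9}n^{-4c_2/9}$, and requires $c_2\ln(n)+1<3n$.\footnote{It is
stated without the condition $c_2\ln(n)\geq1$, but is deduced from a lemma in
which this count is a positive integer.  The condition cannot simply be omitted:
for $n=2$ and $(c_1,c_2,c_3)=(0.01,1.4,1)$, the stated lower bound exceeds
$0.06$, whereas the event requires both coordinates to be below $1/2$.}
For $\alpha=1/n^2$, Telgarsky's simulations point to just one large coordinate.
The first bound below confirms this, and the other two sharpen his Theorem 1.3.

\begin{theorem}
    \label{fact:single}
    If $n\geq 2$, $X\sim\Dir(1/n^2)$, and $N := N(n^{-2})$, then for every real
    $m\geq1$,
    \[
        \Pr[N = 1] \geq 1-\frac{2\ln(n)}{n},
        \qquad
        \Pr[N \leq 5] \geq 0.998,
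        \qquad
        \Pr[N \leq m] \geq 1 - e^{2/e-(m+1)/3}.
    \]
\end{theorem}

Another route to sparsity embeds $X$ in a Dirichlet process and invokes the
stick-breaking theorem of \citet{sethuraman}.  In this way
\citet[Theorem 2.1]{yang_dunson} bound the mass outside the largest few
coordinates when $\alpha=c/n^\gamma$ with $\gamma>1$.  That route also yields
Lemma~\ref{fact:tail} below, since the number of breaks needed to leave mass
less than $\epsilon$ is one plus a Poisson variable \citep{muliere_tardella}.
The contribution of this note is therefore the direct proof, which needs no
representation theorem.

\section{Proofs}

Each of the three theorems is a numerical consequence of one tail bound.

\begin{lemma}
    \label{fact:tail}
    Let $n\geq2$, $\alpha>0$, $\epsilon\in(0,1)$, and $X\sim\Dir(\alpha)$, and
    set $\lambda := n\alpha\ln(1/\epsilon)$.  For every integer $k\geq1$,
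    \[
        \Pr[N(\epsilon) > k] \leq \frac{\lambda^k}{k!}.
    \]
\end{lemma}

The proof begins by computing the law of the ratios $X_i/X_n$, which is the
classical inverted Dirichlet distribution \citep{tiao_guttman}.  Measuring the
coordinates against a single large one is an idea already present in
Telgarsky's argument, and the monotonicity below plays the part of his scaling
inequality.

\begin{proof}[Proof of Lemma~\ref{fact:tail}]
    By symmetry, and since ties have probability zero, conditioning on $X_n$
    being the largest coordinate does not change the law of $N(\epsilon)$.
    Under this conditioning, the variables $U_i := (X_i/X_n)^\alpha$, $i<n$,
    have joint density
    \[
        h(u) \propto \Big(1+\sum_{i<n}u_i^{1/\alpha}\Big)^{-n\alpha}
        \qquad\textup{on } (0,1)^{n-1}.
    \]
    To check this, put $r_i := x_i/x_n$ and $s := 1+\sum_{i<n}r_i = 1/x_n$, so
    that $x_i=r_i/s$.  The matrix
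    $\partial x_i/\partial r_j = (\delta_{ij}-x_i)/s$, where $i,j<n$, has
    determinant $s^{1-n}(1-\sum_{i<n}x_i) = s^{-n}$.  With $u_i=r_i^\alpha$,
    it follows that
    \[
        \prod_{i\leq n}x_i^{\alpha-1}\,dx
        = s^{-n\alpha}\prod_{i<n}r_i^{\alpha-1}\,dr
        = \alpha^{1-n}s^{-n\alpha}\,du.
    \]

    Now let $p := 1-\epsilon^\alpha \leq \alpha\ln(1/\epsilon)$, and fix a set
    $S$ of $k$ indices below $n$.  Substitute $u_i = 1-p+pv_i \geq v_i$ for
    $i\in S$, and $u_i=v_i$ otherwise.  Since $h$ decreases in each coordinate,
    \[
        \Pr[U_i \geq 1-p \textup{ for all } i\in S]
        = p^k\int_{(0,1)^{n-1}} h(u(v))\,dv
        \leq p^k\int_{(0,1)^{n-1}} h(v)\,dv
        = p^k.
    \]
    As $X_i\geq\epsilon$ implies $U_i\geq\epsilon^\alpha=1-p$, this event occurs
    for some $S$ whenever $N(\epsilon)>k$.  Hence
    \[
        \Pr[N(\epsilon)>k]
        \leq \binom{n-1}{k}p^k
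        \leq \frac{(np)^k}{k!}
        \leq \frac{\lambda^k}{k!}.
        \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fact:main}]
    Here $\lambda=c_0\ln(n)$ and $\epsilon=n^{-c_0}=e^{-\lambda}\leq1/2$.  Take
    $k=\lfloor6\lambda\rfloor$ in Lemma~\ref{fact:tail}.  Since
    $(2\lambda)^k/k!\leq e^{2\lambda}$ and $2^6>e^4$,
    \[
        \Pr[N(\epsilon)>6\lambda]
        \leq 2^{-k}e^{2\lambda}
        \leq 2^{1-6\lambda}e^{2\lambda}
        \leq 2\epsilon^2
        \leq \epsilon.
        \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fact:general}]
    Here $\lambda=c_1c_3\ln(n)$.  Take $k=\lfloor c_2\ln(n)\rfloor\geq1$ and
    $t:=(k+2)/3$, so that $(c_2\ln(n)+1)/3\leq t\leq k$.  It suffices to show
    $\Pr[N(n^{-c_3})>k]\leq e^{\lambda-t}$, which is trivial unless $\lambda<t$.

    Note that $t^k\leq k!$, or equivalently $a_k := (k+2)^k/k!\leq3^k$.  Indeed
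    $a_1=3$, $a_2=8$, and for $k\geq3$,
    \[
        \frac{a_k}{a_{k-1}}
        = \frac{(k+1)^2}{k(k+2)}\left(1+\frac1{k+1}\right)^{k+1}
        \leq \frac{16e}{15} < 3.
    \]
    Thus for $\lambda<t$, Lemma~\ref{fact:tail} and the inequality
    $z\leq e^{z-1}$ give
    \[
        \Pr[N(n^{-c_3})>k]
        \leq (\lambda/t)^k
        \leq (\lambda/t)^t
        \leq e^{\lambda-t}.
        \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fact:single}]
    Here $\lambda=2\ln(n)/n\leq2/e$, and $N\geq1$ because some coordinate is at
    least $1/n$.  The first two bounds follow from Lemma~\ref{fact:tail} with
    $k=1$ and $k=5$, since $(2/e)^5/5!<0.002$.  The third follows from
    Theorem~\ref{fact:general} with $c_1=1/n$, $c_2=m/\ln(n)$, and $c_3=2$.
\end{proof}

\end{document}
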